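# One fit for many estimands in moderately misspecified models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A narrow parametric model may need $q$ extra parameters, and one seeks a compromise between narrow and wide estimation. For $q=1$ the same compromise suits every estimand. For $q>1$ each estimand can be given its own, but the resulting estimates need not belong to any one fitted model. We ask what it costs to insist that they do. The cost is measured by the smallest maximum risk compatible with a prescribed gain under the narrow model. Nothing is lost exactly when the estimands are linearly independent. For $N\gg q$ typical estimands the maximum risk grows like $\log(N/q)$, until it saturates at order $\sqrt q$, which is the price of serving all estimands. We find the sharp constants throughout this transition. They are attained by averaging the wide fit and a lasso fit with tempered Akaike weights, whereas the Akaike and James–Stein methods pay order $q$. If the maximum risk is capped instead, the best gain common to all estimands is of order $q^{-1/4}$, again with a sharp constant.

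*Key words:* Akaike weights, compromise estimators, focus parameter, lasso, limited translation, restricted minimax, tolerance radius

## 1. Introduction and motivating examples

Hjort (2026) studies estimation when a narrow model is slightly wrong and a wide model with one more parameter is right. His central finding is that the estimand drops out. The tolerance radius of the narrow model, and the ranking of compromises between the two models, are the same whatever is being estimated. So one fitted model can be used for every purpose.

With $q>1$ extra parameters this fails, and his Section 5I suggests letting the compromise depend on the estimand. But estimates tuned one at a time can contradict each other. How much precision is lost if they must all come from one fit? Three situations show why one might ask.

**Example A.** A regression has $q$ doubtful covariates, and mean responses are wanted for $N$ individuals. One could find a separate compromise for each individual. What is lost by publishing a single regression equation?

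**Example B.** A standard distribution is extended by $q$ shape parameters. Separately tuned estimates of the probabilities of different events need not add up. How good can one fitted distribution be for all events?

**Example C.** There are $q+1$ groups, and the narrow model gives them a common mean. Estimates of contrasts should come from one list of group means. Does it matter whether all contrasts are of interest, or only pairwise differences?

Scale the risk so that wide estimation always has risk 1, while narrow estimation has risk 0 when the narrow model is true. Demand risk at most $t<1$ under the narrow model for each estimand. The *price* of a family of estimands is the smallest maximum risk that one fit can then have. Our main findings, for large $q$, are these.

| Estimands | Price |
|---|---|
| linearly independent | the same as for one estimand |
| $N\gg q$ random ones, with $\log N\ll\sqrt q$ | $\sim2(1-\sqrt t)^2\log(N/q)$ |
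| the worst $N$, with $1\ll\log N\ll\sqrt q$ | $\sim2(1-\sqrt t)^2\log N$ |
| all | $\sim s^*\psi(s^*)\sqrt{2q}$ |

The constants $s^*$ and $\psi(s^*)$ depend only on $t$. They are defined in Section 3, where the transition between the regimes is also found. Section 4 discusses the results, Sections 5 and 6 prove the upper and lower bounds, and Section 7 returns to the examples.

For one estimand the trade-off goes back to Hodges and Lehmann (1952), Efron and Morris (1971) and Bickel (1983, 1984). Armstrong, Kline and Sun (2024) give an adaptive version, also for a scalar estimand. Estimand-dependent methods were developed by Claeskens and Hjort (2003) and Hjort and Claeskens (2003). Berger (1982), Bickel (1984) and the averaged criteria reviewed in Claeskens and Hjort (2026) handle several estimands by adding their losses, which allows individual estimands to be sacrificed.

Such sacrifice is well documented. The largest component risk of the James–Stein estimator is about $q/4$; see Efron and Morris (1972) and Rao and Shinozaki (1978). Efron and Morris repair this for the coordinates, and De Luca and Magnus (2021) study the whole mean squared error matrix of spherical shrinkage rules. These works analyse particular procedures. We have not found the best possible trade-off determined for a linearly dependent family. Our lower bound is a relative of the constrained risk inequality of Brown and Low (1996), and uses the spherical mixtures of minimax testing (Ingster and Suslina, 2003).

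## 2. Large-sample framework for the problem

The data come from a smooth model $f(y,\theta_0,\gamma_0+\delta/\sqrt n)$, where $\gamma$ has dimension $q$ and $\gamma=\gamma_0$ is the narrow model. Let $J_{ij}$ be the blocks of the information matrix at $(\theta_0,\gamma_0)$, and put $Q=(J_{22}-J_{21}J_{11}^{-1}J_{12})^{-1}$. With $\hat\gamma$ the wide likelihood estimator,
$$Z_n=\sqrt n\,\hat Q^{-1/2}(\hat\gamma-\gamma_0)\to_d Z\sim\mathcal N_q(a,I),\qquad a=Q^{-1/2}\delta .$$

An almost everywhere continuous map $\hat a:\mathbb R^q\to\mathbb R^q$ defines a *fit*
$$\gamma^*=\gamma_0+\hat Q^{1/2}\hat a(Z_n)/\sqrt n,\qquad
\theta^*=\hat\theta_{\rm narr}-\hat J_{11}^{-1}\hat J_{12}(\gamma^*-\gamma_0).$$
Every smooth estimand $\mu$ is then estimated by $\mu^*=\mu(\theta^*,\gamma^*)$. Put
$$b=J_{21}J_{11}^{-1}\tfrac{\partial\mu}{\partial\theta}-\tfrac{\partial\mu}{\partial\gamma},\qquad
\tau_0^2=(\tfrac{\partial\mu}{\partial\theta})'J_{11}^{-1}\tfrac{\partial\mu}{\partial\theta}.$$
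The delta method gives, as in Hjort and Claeskens (2003),
$$\sqrt n(\mu^*-\mu_{\rm true})\to_d\Lambda_0-b'Q^{1/2}\{\hat a(Z)-a\},$$
with $\Lambda_0\sim\mathcal N(0,\tau_0^2)$ independent of $Z$. For $b\ne0$ the limit has mean square $\tau_0^2+b'Qb\,R(a,\omega)$, where
$$R(a,\omega)=\mathrm E_a\{\omega'(\hat a-a)\}^2,\qquad \omega=Q^{1/2}b/|Q^{1/2}b|. \tag{2.1}$$
Thus an estimand is represented by a unit vector $\omega$. The wide fit $\hat a=Z$ has $R=1$, and the narrow fit $\hat a=0$ has $R=(\omega'a)^2$.

Fix $t\in(0,1)$. The price of a set $\Omega$ of unit vectors is
$$W(\Omega)=\inf\Bigl\{\sup_{a\in\mathbb R^q,\ \omega\in\Omega}R(a,\omega):\ R(0,\omega)\le t\text{ for all }\omega\in\Omega\Bigr\}. \tag{2.2}$$
The infimum is over all measurable $\hat a$; the rules used in Section 5 are continuous. Write $W_1(t)$ for the price when $q=1$. This is Bickel's problem, and $W_1(t)$ is finite by the limited translation rule. Each estimand can have this price if it is given its own compromise.

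**Proposition.** *Suppose $\Omega$ is nonempty and no two of its members are parallel. Then $W(\Omega)\ge W_1(t)$, with equality if and only if $\Omega$ is linearly independent.*

**Proof:** A finite infimum in (2.2) is attained. Indeed, the feasible rules with values in the span of $\Omega$ form a closed bounded convex set in $L^2(P_0)$. The maximum risk is convex and, by Fatou's lemma, lower semicontinuous.

The function $W_1$ is convex with $W_1(1)=1$. Admissibility of a univariate normal observation gives $W_1(t)>1$ for $t<1$. Hence $W_1$ is strictly decreasing on $(0,1]$.

For a feasible $\hat a$ put $f_\omega(x)=\mathrm E_0(\omega'\hat a\mid\omega'Z=x)$. On the line $a=r\omega$ this Rao–Blackwell step can only reduce the risk, so $W(\Omega)\ge W_1(t)$. If $\Omega$ is independent, equality follows by solving the equations $\omega'\hat a=f(\omega'Z)$, with $f$ the optimal univariate rule.

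Conversely, let $\hat a$ attain $W_1(t)$. Since $W_1$ is strictly decreasing, the Rao–Blackwell step cannot reduce the risk at zero. Hence $\omega'\hat a=f_\omega(\omega'Z)$ almost everywhere. A relation $\sum c_j\omega_j=0$ with $c_1\neq0$ then gives $\sum c_jf_{\omega_j}(\omega_j'z)=0$.

We argue as in the Darmois–Skitovich theorem. For each $j\ge2$, differentiate, in the sense of distributions, along a vector orthogonal to $\omega_j$ but not to $\omega_1$. This shows that $f_{\omega_1}$ is a polynomial. Its bias is bounded, so $f_{\omega_1}(x)=x+\text{const}$. Its risk at zero is then at least 1, a contradiction. ∎

## 3. Solution

We first explain informally where the answer comes from. The statistic
$$T_q=(|Z|^2-q)/\sqrt{2q}$$
has mean $s=|a|^2/\sqrt{2q}$ and variance $1+s\sqrt{8/q}$. It tends to $\mathcal N(s,1)$ when $q\to\infty$ and $s$ converges.

Write $\mathcal E_s$ for expectation when $T\sim\mathcal N(s,1)$. A fit giving weight $h(T_q)$ to the narrow model has risk about $\mathcal E_0(1-h)^2$ at zero. For the estimand parallel to $a$ it has risk about $|a|^2\mathcal E_sh^2$. This leads to
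$$\psi(s)=\min\{\mathcal E_sh^2:\ \mathcal E_0(1-h)^2\le t\}.$$
Let $\ell_s(T)=\exp(sT-\frac12s^2)$. Pointwise minimisation of $\ell_sh^2+\eta(1-h)^2$ shows that the minimiser is
$$h_s=\frac{\eta}{\eta+\ell_s},\qquad\text{with }\eta=\eta(s)>0\text{ determined by }\mathcal E_0(1-h_s)^2=t. \tag{3.1}$$
By the implicit function theorem $\eta$ and $\psi$ are smooth. They are positive, and $\psi(0)=(1-\sqrt t)^2$. Put $G_\sigma(s)=s\,\mathcal E_sh_\sigma^2$.

**Lemma 1.** *The function $s\psi(s)$ has a unique critical point $s^*$ in $(0,\infty)$, and this is its maximum. The function $G_{s^*}$ is also maximal at $s^*$. For $0<\sigma<s^*$, the function $G_\sigma$ increases on $[0,\sigma]$.*

**Proof:** The function $h_\sigma^2$ is log-concave, and so is its convolution with a normal density (Prékopa, 1973). Hence $G_\sigma$ is strictly log-concave. Also $G_\sigma(s)\ge s\psi(s)$, with equality at $s=\sigma$, so the two functions have the same derivative there.

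Since $G_1(s)\to0$ as $s\to\infty$, the function $s\psi(s)$ has an interior maximum. At any critical point $\sigma$ of $s\psi(s)$, the function $G_\sigma$ has its strict global maximum. Therefore
$$s\psi(s)\le G_\sigma(s)<\sigma\psi(\sigma)\quad\text{for }s\ne\sigma,$$
and the critical point is unique. For $\sigma<s^*$ we have $G_\sigma'(\sigma)>0$, and log-concavity gives the last claim. ∎

Differentiating $G_s$ shows that $s^*$ solves $\mathcal E_sh_s^2=2s^2\mathcal E_sh_s^2(1-h_s)$. For $0<x\le\infty$ define
$$F_q(x)=x_*\,\psi(x_*/\sqrt{2q}),\qquad x_*=\min(x,\,s^*\sqrt{2q}). \tag{3.2}$$

**Theorem 1.** *Fix $t\in(0,1)$, let $q\to\infty$, and let $N$ depend on $q$.*

*(i) For the family of all directions, $W(\Omega)\sim F_q(\infty)=s^*\psi(s^*)\sqrt{2q}$.*

*(ii) If $N\to\infty$, then $\sup_{|\Omega|\le N}W(\Omega)\sim F_q(2\log N)$.*

*(iii) If $N/q\to\infty$ and $\Omega$ consists of $N$ independent uniformly distributed directions, then $W(\Omega)/F_q(2\log(N/q))\to1$ in probability.*

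In particular, once $\log N$ reaches $s^*\sqrt{q/2}$, serving $N$ typical estimands costs as much, to first order, as serving all of them.

One may prefer to cap the maximum risk and ask what gain remains.

**Theorem 2.** *Fix $C>1$. Among rules with $R(a,\omega)\le C$ for all $a$ and all unit vectors $\omega$,*
$$\sup_{\hat a}\ \inf_\omega\{1-R(0,\omega)\}\sim 2e^{1/4}(C-1)^{1/2}q^{-1/4}\qquad\text{as }q\to\infty .$$

## 4. Discussion

*4A. Tempered Akaike weights.* For all estimands, the proof shows that the price is approached by the fit $\{1-h_{s^*}(T_q)\}Z$, with an arbitrarily small change in $\eta$. Its log-odds in favour of the wide model are
$$\frac{s^*}{\sqrt{2q}}\,(|Z|^2-q)+\text{const}.$$
The smoothed Akaike weights of Buckland, Burnham and Augustin (1997) have log-odds $\frac12(|Z|^2-2q)$. So the penalty per parameter should be halved, and the log-odds damped by a factor of order $\sqrt q$.

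*4B. What standard methods pay.* Consider $\hat a=c(Z)Z$ with $0\le c\le1$, and let $|a|^2=\rho q$. Then $|Z|^2/q\to1+\rho$ in probability. If $c(Z)\to c_\rho$, then $R(a,a/|a|)/q\to(1-c_\rho)^2\rho$.

- The Akaike choice between the two models, smoothed or not, has $c_\rho=0$ for $\rho<1$. Its maximum risk is at least $(1-o(1))q$.
- The positive-part James–Stein rule reaches about $q/4$ at $\rho=1$.
- The weight $|Z|^2/(q+|Z|^2)$, a natural extension of Hjort's empirical Bayes weight, reaches about $q/8$ at $\rho=2$.

The first two methods have risk tending to zero under the narrow model. By Theorem 1(i) and a diagonal argument, this can be had with maximum risk exceeding $\sqrt q$ by an arbitrarily slowly growing factor.

*4C. The tolerance radius.* For $\hat a=\{1-h_{s^*}(T_q)\}Z$ and bounded $|a|$, the variables $T_q$ and $\omega'Z$ are asymptotically independent. Hence
$$R(a,\omega)=t+(\omega'a)^2\mathcal E_0h_{s^*}^2+o(1).$$
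In the limit this fit beats the wide one for all estimands when $|a|^2<(1-t)/\mathcal E_0h_{s^*}^2$. Since $1-t=\mathcal E_0(2h_{s^*}-h_{s^*}^2)$, this radius exceeds the narrow model's radius 1.

*4D. Scope.* In a general model we let $n\to\infty$ first and $q\to\infty$ afterwards. In the normal linear model with known variance, (2.1) is exact. The theorems are first-order statements, and we do not determine the price of a random family when $N/q$ has a finite limit greater than 1.

## 5. A class of compromise fits

This section proves the attainability halves of both theorems. Write $\|\cdot\|_a$ for the norm in $L^2(P_a)$. We use the Gaussian Poincaré inequality $\mathrm{Var}_0f\le\mathrm E_0|\nabla f|^2$ for Lipschitz $f$.

*5A. The construction.* For $0<\lambda\le\infty$ let $\pi(z)$ be the Euclidean projection of $z$ on
$$K=\{v:|\omega'v|\le\lambda\text{ for all }\omega\in\Omega\},$$
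and put $m(z)=z-\pi(z)$. For finite $\Omega$, the vector $m(z)$ is the lasso fit to $z$ with the estimands' directions as dictionary. For $q=1$ it is the limited translation rule, and for $\lambda=\infty$ it is the narrow fit. With $0\le h\le1$ we use
$$\hat a=\{1-h(T_q)\}Z+h(T_q)m(Z)=Z-h(T_q)\pi(Z). \tag{5.1}$$

Both $\pi$ and $m$ are odd and 1-Lipschitz. Hence $\|v'\pi\|_0\le1$ and $\|v'm\|_0\le1$ for unit vectors $v$. Write $Z=a+\xi$. For $\omega\in\Omega$ we have $|\omega'\pi(Z)|\le\min(|a|,\lambda)+|\omega'\pi(\xi)|$, and therefore
$$R(a,\omega)^{1/2}\le2+\min(|a|,\lambda)\,\|h(T_q)\|_a. \tag{5.2}$$
At zero, rotational symmetry gives
$$R(0,\omega)^{1/2}\le\bigl[\mathrm E_0\{1-h(T_q)\}^2|Z|^2/q\bigr]^{1/2}+\|\omega'm\|_0. \tag{5.3}$$

We also need a uniform limit. Let $f\ge0$ be bounded, continuous and nonincreasing, with $xf(x)\to0$ as $x\to\infty$. With $s=|a|^2/\sqrt{2q}$,
$$\sup_a\ s\,\bigl|\mathrm E_af(T_q)-\mathcal E_sf\bigr|\to0. \tag{5.4}$$
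For bounded $s$ this follows from weak convergence along subsequences. For large $s$, Chebyshev's inequality bounds both $s\mathrm E_af(T_q)$ and $s\mathcal E_sf$ by
$$sf(s/2)+4(1/s+\sqrt{8/q})\sup f.$$

*5B. The lasso under the narrow model.* We must make the last term of (5.3) small for every estimand.

**Lemma 2.** *Fix $\varepsilon>0$.*

*(a) If $|\Omega|\le N$ and $\lambda^2=2(1+\varepsilon)\log N$, then $\|\omega'm\|_0^2\le2N^{-\varepsilon}$ for every $\omega\in\Omega$.*

*(b) Let $\Omega=\{\omega_1,\dots,\omega_N\}$ be as in Theorem 1(iii), with $\log N=o(q)$ and $\lambda^2=2(1+\varepsilon)\log(N/q)$. Then $\max_j\|\omega_j'm\|_0\to0$ in probability.*

**Proof:** (a) The gradient of $\omega'm$ has length at most 1 and vanishes almost everywhere on $K$. So $\|\omega'm\|_0^2\le P_0(Z\notin K)\le2Ne^{-\lambda^2/2}$.

(b) Let $K_j,\pi_j,m_j$ be the corresponding objects with $\omega_j$ left out. The proof has three steps.

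First we bound the total size of $m$, by the degrees-of-freedom argument for the lasso (Tibshirani and Taylor, 2012). Call $j$ active at $z$ if $|\omega_j'\pi(z)|=\lambda$, and let $k(z)$ count the active indices. The vector $m(z)$ lies in the span of the active directions, and inactive indices stay inactive near $z$. Hence the Jacobian of $m$ has rank at most $k(z)$ wherever it exists. Its operator norm is at most 1, so the Poincaré inequality gives $\mathrm E_0|m|^2\le\mathrm E_0k$.

If $|\omega_j'\pi_j|<\lambda$, then $\pi=\pi_j$ and $j$ is inactive. Now $\pi_j(Z)$ is independent of $\omega_j$ and has length at most $|Z|$. Also $|Z|$ times a coordinate of $\omega_j$ is standard normal. So $j$ is active with probability at most $2e^{-\lambda^2/2}$. Averaging also over $\Omega$, the mean of $k$ is at most $2q(N/q)^{-\varepsilon}$. Thus
$$\mathrm E_0|m|^2=o_p(q). \tag{5.5}$$

Second, let $M_j=\mathrm E_0m_jm_j'$. This matrix is independent of $\omega_j$ and has eigenvalues in $[0,1]$. Since $K\subset K_j$, its trace is at most $\mathrm E_0|m|^2$.

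Fix $\alpha>0$. If $\operatorname{tr}M_j\le\alpha^2q$, the function $\omega\mapsto|M_j^{1/2}\omega|$ is 1-Lipschitz and has mean at most $\alpha$ on the sphere. By concentration on the sphere, it exceeds $2\alpha$ with probability at most $2e^{-c\alpha^2q}$, for an absolute $c>0$ (Vershynin, 2018, Theorem 5.1.4). Consequently
$$\Pr\{\max_j\|\omega_j'm_j\|_0>2\alpha\}\le\Pr\{\mathrm E_0|m|^2>\alpha^2q\}+2Ne^{-c\alpha^2q}\to0 .$$

Third, we put $\omega_j$ back. The function
$$x\mapsto\min\{|z-v|^2:v\in K_j,\ \omega_j'v=x\}$$
is convex, finite at 0, and uniquely minimised at $\omega_j'\pi_j(z)$. So $\omega_j'\pi(z)$ is $\omega_j'\pi_j(z)$ truncated to $[-\lambda,\lambda]$. Truncation is 1-Lipschitz, whence
$$|\omega_j'm|\le(|\omega_j'Z|-\lambda)_++|\omega_j'm_j|.$$
The first term has norm tending to zero, uniformly in $j$, because $\lambda\to\infty$. ∎

*5C. The upper bounds in Theorem 1.* Let $x$ be $\infty$, $2\log N$ or $2\log(N/q)$ in the three cases. It suffices to work along subsequences on which $x/\sqrt{2q}\to s_0\in[0,\infty]$. Put $\sigma=\min(s_0,s^*)$ and fix $\varepsilon>0$.

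Take $\lambda=\infty$ if $s_0\ge s^*$, and $\lambda^2=(1+\varepsilon)x$ otherwise. In the latter case $\log N=O(\sqrt q)$, so Lemma 2 applies.

Use (5.1) with $h$ obtained from $h_\sigma$ by replacing $\eta$ with $(1+\varepsilon)\eta$. Then $h_\sigma<h\le(1+\varepsilon)h_\sigma$, and $\mathcal E_0(1-h)^2<t$. By (5.3) and Lemma 2 the rule is feasible for large $q$. In case (iii) this holds with probability tending to one.

In view of (5.2), consider
$$D=\sup_a\ \min(|a|^2,\lambda^2)\,\mathrm E_ah_\sigma(T_q)^2 .$$

- If $\sigma=0$, the function $h_\sigma$ is constant, and $D=(1+\varepsilon)x\psi(0)$.
- If $\sigma=s^*$, then (5.4) and Lemma 1 give $D/\sqrt{2q}\to\sup G_{s^*}=s^*\psi(s^*)$.
- If $0<\sigma<s^*$, note that $\mathcal E_sh_\sigma^2$ decreases in $s$. Then (5.4) and Lemma 1 give
$$\limsup D/\sqrt{2q}\le(1+\varepsilon)\sup_{s\le\sigma}G_\sigma(s)=(1+\varepsilon)\sigma\psi(\sigma).$$

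In each case $D\le(1+\varepsilon+o(1))F_q(x)$. Since $F_q(x)\to\infty$, the maximum risk is at most $\{(1+\varepsilon)^3+o(1)\}F_q(x)$. Let $\varepsilon\to0$. ∎

*5D. Attaining the gain in Theorem 2.* Take $\hat a=Z-g$, where
$$g=\epsilon_qf(T_q)Z,\qquad f(x)=\min(e^{-x/\sqrt2},M),\qquad \epsilon_q=c\,q^{-1/4},$$
with $M$ fixed and $0<c<(C-1)^{1/2}$. Stein's identity gives
$$R(a,\omega)=1+\|\omega'g\|_a^2-2\epsilon_q\mathrm E_a\{f(T_q)+\sqrt{2/q}\,f'(T_q)(\omega'Z)^2\}.$$
Since $-f'\le f/\sqrt2$, the last term is at most
$$4\epsilon_qq^{-1/2}\{|a|^2\mathrm E_af(T_q)+M\}.$$
By (5.4) this is $O(\epsilon_q)$, uniformly in $a$.

Next, $\|\omega'g\|_a\le\epsilon_q|a|\,\|f(T_q)\|_a+\epsilon_qM$. Another use of (5.4) gives
$$\sup_a\epsilon_q^2|a|^2\mathrm E_af(T_q)^2\le c^2\sqrt2\,\sup_s se^{1-\sqrt2s}+o(1)=c^2+o(1).$$
So the cap holds for large $q$.

The gain at zero, for every $\omega$, is
$$\mathrm E_0\{2\epsilon_qf(T_q)-\epsilon_q^2f(T_q)^2\}|Z|^2/q\sim2c\,q^{-1/4}\mathcal E_0f.$$
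As $M\to\infty$, $\mathcal E_0f\to e^{1/4}$. Let $c\to(C-1)^{1/2}$. ∎

## 6. Comparison with all other fits

*6A. Spherical mixtures.* For $r>0$ let $L_\omega=\exp(r\omega'Z-\frac12r^2)$ be the likelihood ratio of $a=r\omega$ to $a=0$. Write Av for the average over uniform $\omega$, and define
$$\bar L_\nu=e^{-r^2/2}\sum_{k\ge0}\frac{(r^2|Z|^2/4)^k}{k!\,(\nu/2)_k},$$
where $(\cdot)_k$ is the rising factorial. The moments of the uniform distribution, followed by differentiation in $Z$, give
$$\operatorname{Av}L_\omega=\bar L_q,\qquad \operatorname{Av}\omega L_\omega=(r/q)\bar L_{q+2}Z. \tag{6.1}$$

Put $s_q=r^2/\sqrt{2q}$ and $u=r^2|Z|^2/(2q)$, so that $u-\frac12r^2=s_qT_q$. Then $\bar L_{q+2}$ is $e^{s_qT_q}$ times the mean of $\prod_{i=1}^k(1+2i/q)^{-1}$, for $k$ Poisson with mean $u$. The product is at least $e^{-k(k+1)/q}$. Jensen's inequality and termwise comparison give
$$\exp\{s_qT_q-(u^2+2u)/q\}\le\bar L_{q+2}\le\bar L_q\le e^{s_qT_q}. \tag{6.2}$$

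Suppose $s_q\to s<\infty$, and work under $P_0$. Then $(u^2+2u)/q\to\frac12s^2$ in probability. Also $\mathrm E_0e^{cT_q}\to e^{c^2/2}$ for every real $c$, which supplies all the uniform integrability needed below. The left side of (6.2) therefore has mean tending to 1, while $\mathrm E_0\bar L_q=1$. It follows that
$$\bar L_q=\ell_s(T_q)+o_p(1),\qquad\bar L_{q+2}=\ell_s(T_q)+o_p(1). \tag{6.3}$$

*6B. The lower bound in Theorem 1(iii).* Let $x=2\log(N/q)$, and pass to a subsequence on which $x_*/\sqrt{2q}\to\sigma$. Fix $\varepsilon\in(0,1)$ and take $r^2=(1-\varepsilon)x_*$. Then $r\to\infty$ and $s_q\to s=(1-\varepsilon)\sigma$. Write $h=h_s(T_q)$ and $\eta=\eta(s)$, and put
$$A_\omega=\{|\omega'Z-r|\le\sqrt r,\ |Z|^2\ge q-q^{2/3}\},\qquad
V=\frac1N\sum_j\omega_jL_{\omega_j}1_{A_{\omega_j}} .$$
Note that $P_{r\omega}(A_\omega)\to1$.

For any rule $\hat a$,
$$(r-\omega'\hat a)^2\ge1_{A_\omega}\{2rh(r-\omega'\hat a)-r^2h^2\}.$$
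Take expectations at $a=r\omega_j$, average over $j$, and use the Cauchy–Schwarz inequality. This yields
$$\max_jR(r\omega_j,\omega_j)\ge r^2\{\mathcal E_s(2h_s-h_s^2)+o(1)\}-2r\,\|hV\|_0\|\hat a\|_0 . \tag{6.4}$$
We bound the two norms, with error terms that do not depend on $\hat a$.

As $N/q\to\infty$, the matrix $(q/N)\sum\omega_j\omega_j'$ differs from $I$ by $o_p(1)$ in operator norm (Vershynin, 2018, Theorem 4.6.1). So every feasible rule satisfies
$$\|\hat a\|_0^2\le tq(1+o_p(1)). \tag{6.5}$$

Let $\bar V=\operatorname{Av}\omega L_\omega1_{A_\omega}$. On $A_\omega$ we have $L_\omega\le\exp(\frac12r^2+r^{3/2})$. Since $\mathrm E_0L_\omega=1$, the mean over $\Omega$ of $\|V-\bar V\|_0^2$ is at most
$$N^{-1}\exp(\tfrac12r^2+r^{3/2})\le N^{-1}(N/q)^{1-\varepsilon+o(1)}=o(1/q).$$
This is the step that produces $\log(N/q)$.

By symmetry $\bar V$ is parallel to $Z$. Hence
$$|\bar V|=\frac{|Z'\bar V|}{|Z|}\le\frac{r+\sqrt r}{(q-q^{2/3})^{1/2}}\,\bar L_q .$$
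By (3.1), $h_s\ell_s=\eta(1-h_s)$. So (6.2) and (6.3) give $\mathrm E_0h^2\bar L_q^2\to\eta^2t$. Altogether,
$$\|hV\|_0\le rq^{-1/2}\{\eta\sqrt t+o_p(1)\}. \tag{6.6}$$

Insert (6.5) and (6.6) in (6.4). Since $\mathcal E_sh_s(1-h_s)=\eta\,\mathcal E_0(1-h_s)^2=\eta t$, we obtain
$$W(\Omega)\ge r^2\{\mathcal E_s(2h_s-h_s^2)-2\eta t-o_p(1)\}=r^2\{\psi(s)-o_p(1)\}.$$
Letting $\varepsilon\to0$ finishes the proof. ∎

*6C. The lower bounds in Theorem 1(i) and (ii).* Let $d=\min(q,\lceil(\log N)^3\rceil)$. Then $d\to\infty$ and $\log(N/d)\sim\log N$. By 6B there is a family of $N$ directions in $\mathbb R^d$ with price at least $(1-o(1))F_d(2\log N)$.

Embed this family in $\mathbb R^q$. For $a\in\mathbb R^d$ the other coordinates of $Z$ are pure noise, and averaging a rule over them can only reduce its risks. So the price in $\mathbb R^q$ is no smaller.

If $d=q$ this proves (ii). If $d<q$, then $\log N=o(\sqrt d)$, and both $F_d(2\log N)$ and $F_q(2\log N)$ are asymptotic to $2\psi(0)\log N$. Part (i) follows by taking $N=\lceil e^q\rceil$. ∎

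*6D. No larger gain in Theorem 2.* Let $\hat a=Z-g$ respect the cap $C$, and define
$$\beta(r)=\operatorname{Av}\mathrm E_{r\omega}\,\omega'g,\qquad B(r)=\operatorname{Av}\mathrm E_{r\omega}(\omega'g)^2 .$$
Differentiation of the normal density gives
$$\operatorname{Av}R(r\omega,\omega)=1+B(r)-2\beta'(r).$$
Also $|\beta|\le\sqrt C$, because $-\beta$ is an average bias. Integrating over $[q^{1/4},q^{1/4}+q^{1/8}]$, we find an $r$ in this interval with
$$B(r)\le C-1+4\sqrt C\,q^{-1/8}.$$
For this $r$ we have $s_q\to s=1/\sqrt2$, uniformly over the rules considered.

Let $H=\{|Z|^2\le2q\}$. Off $H$ we have $2Z'g-|g|^2\le|Z|^2\le2q(|Z|^2/q-1)^2$. Therefore
$$\operatorname{Av}\{1-R(0,\omega)\}=q^{-1}\mathrm E_0(2Z'g-|g|^2)\le2q^{-1}\mathrm E_0\,1_HZ'g+4/q .$$
By (6.1), $Z'g/q=\operatorname{Av}(L_\omega\,\omega'g)/(r\bar L_{q+2})$. The Cauchy–Schwarz inequality, jointly in $Z$ and $\omega$, gives
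$$q^{-1}\mathrm E_0\,1_HZ'g\le r^{-1}B(r)^{1/2}\bigl(\mathrm E_0\,1_H\bar L_q/\bar L_{q+2}^2\bigr)^{1/2}.$$
On $H$, (6.2) bounds the ratio $\bar L_q/\bar L_{q+2}^2$ by a constant times $e^{-s_qT_q}$. By (6.3) the last expectation therefore tends to $\mathcal E_0\ell_s^{-1}=e^{s^2}=e^{1/2}$. The gain is thus at most
$$(1+o(1))\,2e^{1/4}(C-1)^{1/2}q^{-1/4}.\qquad∎$$

## 7. Examples

**Example A.** Let $Y=x'\beta+w'\gamma+\sigma e$, with $e$ standard normal and $w\sim\mathcal N_q(0,\Sigma)$ independent of $x$. Then $J_{12}=0$ and $Q=\sigma^2\Sigma^{-1}$. The mean response at $(x_j,w_j)$ has direction proportional to $\Sigma^{-1/2}w_j$. For individuals drawn from the covariate population, these directions are independent and uniform.

For $N\le q$ they are almost surely linearly independent, and a single equation loses nothing. For $N=q^2$ the price is asymptotically $2(1-\sqrt t)^2\log q$. It is approached by a fixed weighted average of the wide fit and the lasso fit of 5A.

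**Example B.** Suppose the distribution has no atoms, and let $S_\theta,S_\gamma$ be the scores at the narrow model. The probability of an event $A$ has
$$b=-\int_A(S_\gamma-J_{21}J_{11}^{-1}S_\theta)f\,dy .$$
By Lyapunov's convexity theorem these vectors form a convex set. The set is symmetric about zero, as one sees by taking complements. It spans $\mathbb R^q$, because the score combination in the integrand has nonsingular covariance $Q^{-1}$.

So every direction occurs. A fitted distribution that gains a fixed amount for all events must pay the full price $s^*\psi(s^*)\sqrt{2q}$, whatever the model.

**Example C.** Take groups of equal size with known variance, and represent $Z$ by the centred, standardised group means. The family of all contrasts has the price in Theorem 1(i).

For pairwise differences, apply the limited translation rule with threshold $\lambda$ to each centred mean, and then recentre. For every pair,
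$$R(a,\omega)\le(1+\sqrt2\lambda)^2,\qquad R(0,\omega)\le2\,\mathrm E(|X|-\lambda)_+^2,$$
with $X$ standard normal. The price therefore stays bounded as $q$ grows. By Theorem 1(iii), the same number of random directions would cost order $\log q$. Geometry thus matters as well as number, and finding the price of an arbitrary family up to constants remains open.
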